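# A Short Proof of Fast Truncated SVD Updating with Sparse Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated Singular Value Decomposition (SVD) of a large matrix often has to follow a stream of sparse changes. The main theorem of Deng et al. (2024) states that each change can be processed in time independent of the dimensions of the matrix. Their argument builds a special inner product space, runs Gram–Schmidt in it, and passes the result to the Zha–Simon formulas. It also inverts a small matrix that can be singular. We prove the theorem with one update procedure and two elementary lemmas. The first obtains the new SVD from two small Gram matrices. The second stores the singular vectors implicitly, using one Gaussian elimination per update. The bounds hold in the worst case on every input, and their dependence on the width of the update is slightly better than in the original statement.

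## 1 Introduction

Truncated SVDs supply low-dimensional representations of documents, users and graph nodes. When the data change, the representations must change with them. The classical update of Zha & Simon (1999) rewrites every row of the singular vector matrices, even if only one entry of the data has changed.

Theorem 1 of Deng et al. (2024) removes this dependence on the size of the matrix. For a rank-$k$ decomposition, an update of width $s$ with $z$ non-zero entries costs $O(z(k+s)^2+(k+s)^3)$, and reading one representation costs $O(k^2)$. This paper gives a short, self-contained proof of that theorem.

**Contributions.**

1. We treat all three kinds of update by one Gram matrix computation (Lemma 1). This replaces the four lemmas, the Gram–Schmidt procedure and the Zha–Simon identities of the original proof.
2. We show how to perform $U\gets UT+Z$, for sparse $Z$ and an arbitrary $k\times k$ matrix $T$, without visiting the rows where $Z$ vanishes (Lemma 2). The original proof needs $T$ to be invertible, which can fail even for $k=s=1$ (Section 4).
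3. We deduce the full theorem, with worst-case update time $O(z(k^2+s)+(k+s)^3)$ (Theorem 1).

## 2 Background and Notations

Fix $1\le k\le\min(m,n)$. A *rank-$k$ truncated SVD* of $M\in\mathbb R^{m\times n}$, written $\mathrm{SVD}_k(M)$, is a triple $(U,\Sigma,V)$ formed by the $k$ leading singular values and vectors of some SVD of $M$. Thus $U^\top U=V^\top V=I_k$. Singular values may be zero, and ties may be broken arbitrarily.

An update appends rows $E_r\in\mathbb R^{s\times n}$, appends columns $E_c\in\mathbb R^{m\times s}$, or adds $DE^\top$ with $D\in\mathbb R^{m\times s}$ and $E\in\mathbb R^{n\times s}$. Deng et al. call the width $s$ the rank of the update. We do not assume that these matrices have full rank.

**Notations.** We write $X[i]$ for row $i$ of $X$, $X[:k]$ for its first $k$ rows, and $X[k:]$ for the remaining rows. The number of non-zero entries of $X$ is $nnz(X)$. The quantity written $nnz(D+E_m)$ by Deng et al. is our $nnz(D)+nnz(E)$.

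**Cost model.** We use the model implicit in the original theorem. Exact real arithmetic, comparisons and memory accesses have unit cost. A dense SVD or symmetric eigendecomposition with dimensions at most $d$ costs $O(d^3)$. Sparse inputs are lists of non-zero entries, which we group by row in linear time using one scratch pointer per row.

### 2.1 Related Work

**Projection methods.** Zha & Simon (1999) extend $U$ by an orthonormal basis for the range of $(I-UU^\top)D$, do the same for $V$, and compute a small SVD. Deng et al. (2024) speed this up by encoding each new basis vector as a sparse vector minus a combination of the columns of $U$, a form they call SV-LCOV. Deng et al. (2023) treat the case $s=1$. We project onto the same subspaces, but do not require the new basis to extend the old one.

**Gram matrices.** Orthonormalizing through the eigendecomposition of a Gram matrix is standard (Stathopoulos & Wu, 2002). So is truncating a low-rank product in this way (see Al Daas et al., 2022). Lemma 1 is this known technique, and we include its proof.

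**Factored storage.** Following Brand (2006), Deng et al. (2023; 2024) store $U=U'U''$ with $U''\in\mathbb R^{k\times k}$ and use the identity

$$UT+Z=\bigl(U'+Z(U''T)^{-1}\bigr)(U''T).\tag{1}$$

Vincent et al. (2015) use the same device, together with a Gram matrix, for gradient updates with sparse targets. Lemma 2 extends it to singular $T$. Our rule for resolving a linear dependence keeps the older vectors. This idea is the *elder rule* of persistent homology (Edelsbrunner & Harer, 2010), and it is related to the folklore technique of time-stamping the vectors of a basis. We know of no earlier statement of Lemma 2.

## 3 Methodology

The method rests on the identity

$$U\Sigma V^\top+DE^\top=XCY^\top,\qquad X=[\,U\ \ D\,],\quad Y=[\,V\ \ E\,],\quad C=\begin{bmatrix}\Sigma&\\&I_s\end{bmatrix}.\tag{2}$$

Section 3.1 expresses the new singular vectors as $XF$ and $YG$ for small matrices $F$ and $G$. Section 3.2 explains how to store them. Section 3.3 states the theorem, and Section 3.4 compares it with earlier work. All proofs are in Appendix A.

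### 3.1 Truncated SVD from Gram Matrices

**Lemma 1.** *Let $X\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{n\times d}$ have rank at least $k$, and let $C\in\mathbb R^{d\times d}$. From $X^\top X$, $Y^\top Y$ and $C$, one can compute in $O(d^3)$ time matrices $F,G\in\mathbb R^{d\times k}$ and $\Theta\in\mathbb R^{k\times k}$ such that $(XF,\Theta,YG)$ is a rank-$k$ truncated SVD of $XCY^\top$.*

In the setting of (2), the new left factor is $XF=U\,F[:k]+D\,F[k:]$. It has the form $UT+Z$, where $Z$ vanishes outside the non-zero rows of $D$.

### 3.2 Implicit Storage of Singular Vectors

We store a matrix $U$ with $k$ columns as a collection of *records*, ordered by time of creation. Each record has a *value*, which is a row vector in $\mathbb R^k$. Each row of $U$ points to a record whose value is that row, and a null pointer stands for a zero row. There are two kinds of record.

- An *active* record stores its value.
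- A *retired* record stores a list of older records, its *parents*, with one coefficient for each. Its value is defined as that linear combination of the parents' current values.

The list of active records and all parent lists are kept in order of age. We follow one rule.

> **Retirement rule.** A record is created active, and retirement is permanent. When a record retires, its parents are *all* the older records active at that moment, including those with coefficient zero.

To initialize, create $k$ active records whose values are the unit vectors. Then create a record for each row of $U$ and retire it at once, with the entries of the row as its coefficients. This takes $O(mk)$ time.

**Algorithm 1: Apply$(T,Z)$.** The matrix $Z$ is given by a list of $r$ rows, outside which it is zero.

1. For each listed row $i$, compute $x_i=\mathrm{Read}(i)\,T+Z[i]$.
2. Multiply the value of each active record on the right by $T$.
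3. For each listed row $i$, create a record with value $x_i$ and point row $i$ to it.
4. Scan the active records from oldest to youngest. Retire each one whose value is a linear combination of the values of older active records, and store the coefficients.

**Algorithm 2: Read$(i)$.** Return $0$ if the pointer of row $i$ is null. Otherwise let $a$ be its record.

1. Set $x=0$. Give $a$ weight $w_a=1$, and give its parents, if any, weight $0$.
2. Visit $a$ and its parents from youngest to oldest. If the visited record $b$ is active, add $w_b$ times its value to $x$. Otherwise, for each parent $c$ of $b$, with coefficient $\gamma$, add $\gamma w_b$ to $w_c$.
3. Return $x$.

Read needs no other records, because the retirement rule makes every parent of a parent of $a$ a parent of $a$.

**Lemma 2.** *This structure supports the following operations within the stated worst-case times:*

- *appending a zero row to $U$, in $O(1)$;*
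- *returning $U[i]$, in $O(k^2)$;*
- *setting $U\gets UT+Z$, for any $T\in\mathbb R^{k\times k}$ and any $Z$ given by $r$ rows, in $O((r+k)k^2)$.*

### 3.3 Main Result

We keep $\Sigma$ explicitly, and keep $U$ and $V$ in two copies of the structure above.

**Algorithm 3: Update$(D,E)$.** Let $X,Y,C$ be as in (2).

1. Compute $X^\top X$ and $Y^\top Y$.
2. Obtain $F,\Theta,G$ from Lemma 1, and set $\Sigma\gets\Theta$.
3. Call Apply$(F[:k],\,D\,F[k:])$ on $U$ and Apply$(G[:k],\,E\,G[k:])$ on $V$.

**Definition 1** (after Deng et al., 2024). A data structure *maintains an approximate rank-$k$ truncated SVD* if, starting from a given triple $(U,\Sigma,V)=\mathrm{SVD}_k(A)$, it handles each update as follows. The update is applied to $\widetilde A=U\Sigma V^\top$, and the triple becomes an exact rank-$k$ truncated SVD of the result.

**Theorem 1** (Main result). *A deterministic data structure maintains an approximate rank-$k$ truncated SVD under the following operations.*

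- ***Add rows***: $(U,\Sigma,V)\gets\mathrm{SVD}_k\left(\begin{bmatrix}\widetilde A\\E_r\end{bmatrix}\right)$, *with* $z=nnz(E_r)$.
- ***Add columns***: $(U,\Sigma,V)\gets\mathrm{SVD}_k([\,\widetilde A\ \ E_c\,])$, *with* $z=nnz(E_c)$.
- ***Update weights***: $(U,\Sigma,V)\gets\mathrm{SVD}_k(\widetilde A+DE^\top)$, *with* $z=nnz(D)+nnz(E)$.
- ***Query***$(i)$: *return $U[i]$ or $V[i]$, together with $\Sigma$.*

*In the worst case, a query takes $O(k^2)$ time and an update takes $O(z(k^2+s)+(k+s)^3)$ time.*

Since $k^2+s\le(k+s)^2$, this implies Theorem 1 of Deng et al. (2024).

### 3.4 Comparison with Previous Methods

**Table 1: The two proofs.**

| | Deng et al. (2024) | This paper |
|---|---|---|
| Orthogonalization | SV-LCOV space, four lemmas, Gram–Schmidt | Eigendecomposition of a Gram matrix |
| Correctness of the SVD | Equivalence with Zha–Simon | Direct, within Lemma 1 |
| SVD update procedures | Three | One |
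| Implicit assumptions | Non-zero Gram–Schmidt pivots, invertible $U''$ and $V''$ | None |
| Update time | $z(k+s)^2+(k+s)^3$ | $z(k^2+s)+(k+s)^3$ |
| Query time | $k^2$ | $k^2$ |

Storage is the only step that takes more argument here than in the original, because it covers a case that the original omits. If every $T$ is invertible, the first $k$ records never retire. Their values then form $U''$, and the coefficients of the rows form $U'$. Under the original assumptions, Lemma 2 can therefore be replaced by the one-line identity (1), leaving Lemma 1 as the only lemma.

## 4 A Worked Example

The singular case does occur. Let $k=1$ and $m\ge2$, and let $A$ be the single column

$$u=(1,\dots,1,0)^\top/\sqrt{m-1},$$

so that $U=u$ and $\Sigma=V=1$. Append the column $2e_m$, where $e_m$ is the last unit vector. Here $s=z=1$, so the theorem allows $O(1)$ time. The two columns are orthogonal and have norms $1$ and $2$. Up to sign, the new left factor is therefore $e_m$, which gives $T=0$ and $Z=e_m$.

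**Factored storage.** Line 3 of Algorithm 3 of Deng et al. (2024) sets $U''=0$, and line 4 inverts it. Resetting $U''$, which they suggest for ill-conditioned cases, exceeds the time bound. Indeed, the first $m-1$ entries of $U'$ are non-zero in every factorization $u=U'U''$ and zero in every factorization $\pm e_m=U'U''$. All of them would have to be rewritten.

**Records.** Apply sets the value of the only active record to $0$, creates a record with value $1$ for row $m$, and retires the old active record with no parents. The first $m-1$ rows now read as zero, although none of them was visited.

## 5 Conclusion

The main theorem of Deng et al. (2024) follows from a Gram matrix computation and a rule for recording linear dependencies, with no nonsingularity assumption. Like the original, it is a statement about time in exact arithmetic. We make no claim about floating-point stability, since Gram matrices square condition numbers and both lemmas use exact zero tests.

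## Appendix A: Omitted Proofs

**Proof of Lemma 1.** Diagonalize $X^\top X$ and discard the zero eigenvalues. This gives $X^\top X=W\Lambda W^\top$, where $W^\top W=I$ and $\Lambda$ is positive diagonal of order $\operatorname{rank}X$. Put $P=W\Lambda^{-1/2}$. Then $(XP)^\top XP=I$, so the columns of $XP$ form an orthonormal basis of the range of $X$. Construct $Q$ from $Y^\top Y$ in the same way. Since $(XP)(XP)^\top X=X$ and $(YQ)(YQ)^\top Y=Y$,

$$XCY^\top=(XP)\,K\,(YQ)^\top,\qquad K=P^\top(X^\top X)\,C\,(Y^\top Y)\,Q.$$

Multiplication by $XP$ and $YQ$ preserves orthonormality. It therefore turns an SVD of $K$ into an SVD of $XCY^\top$, apart from additional zero singular values. Both dimensions of $K$ are at least $k$, so we can compute $(F_0,\Theta,G_0)=\mathrm{SVD}_k(K)$ and return $F=PF_0$, $\Theta$ and $G=QG_0$. Every matrix computed has dimensions at most $d$, so the cost is $O(d^3)$. ∎

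**Proof of Lemma 2.** We maintain two invariants between operations: each row pointer gives the correct row of $U$, and the active list and all parent lists have length at most $k$. Both hold initially. To append a zero row, append a null pointer.

*Read.* Let $b$ be a parent of $a$, and let $c$ be a parent of $b$. Since $b$ was active when $a$ retired, $b$ retired after $a$. The record $c$ is older than $b$, hence older than $a$, and it was still active when $b$ retired. So $c$ was active when $a$ retired. By the retirement rule, $c$ is a parent of $a$.

Thus every weight that Algorithm 2 changes in step 2 belongs to a parent of $a$. That parent has not yet been visited, because it is older than the record being visited. Each visit therefore preserves the equation

$$\mathrm{value}(a)=x+\sum_{b\text{ still to be visited}}w_b\,\mathrm{value}(b).$$

The equation holds at the start, so $x=U[i]$ at the end. There are at most $k+1$ visits. With the weights kept in a scratch field of each record, a visit costs $O(k)$.

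*Apply.* Step 2 multiplies each active value by $T$. By linearity and induction from oldest to youngest, it also multiplies each retired value by $T$. The structure then represents $UT$, and after step 3 it represents $UT+Z$. Step 4 changes no value. The records it keeps active have linearly independent values, so there are at most $k$ of them. Every new parent list consists of such records, so both invariants hold again.

Steps 1–3 cost $O((r+k)k^2)$. For step 4, place the active values, oldest first, in the columns of a matrix with $k$ rows and at most $k+r$ columns. Compute its reduced row echelon form in $O((r+k)k^2)$ time. The pivot columns identify the records to keep, and each other column lists its coefficients in terms of the preceding pivot columns. ∎

**Proof of Theorem 1.** A query is one Read and a copy of $\Sigma$, so it costs $O(k^2)$.

*Update weights.* The matrices $X$ and $Y$ in (2) have rank at least $k$, because they contain $U$ and $V$. By Lemmas 1 and 2, Algorithm 3 replaces the stored triple by $(XF,\Theta,YG)$, a rank-$k$ truncated SVD of $\widetilde A+DE^\top$. In particular, the new factors again have orthonormal columns. The three steps cost the following.

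1. Since $U^\top U=I$, the symmetric matrix $X^\top X$ is determined by $X^\top D$. Column $j$ of $X^\top D$ is $\sum_{i:\,D_{ij}\ne0}D_{ij}X[i]^\top$. Each term needs one Read and one row of $D$, and costs $O(k^2+s)$. The same holds for $Y$, so this step costs $O(z(k^2+s)+(k+s)^2)$.
2. Lemma 1 costs $O((k+s)^3)$.
3. The products $D\,F[k:]$ and $E\,G[k:]$ vanish outside the at most $z$ non-zero rows of $D$ and $E$, and take $O(zk)$ time to form. The two calls to Apply cost $O((z+k)k^2)$.

The total is $O(z(k^2+s)+(k+s)^3)$.

*Add columns or rows.* To add columns, first append $s$ zero rows to $V$. This preserves $V^\top V=I$ and turns $\widetilde A$ into $[\,\widetilde A\ \ 0\,]$. Since

$$[\,\widetilde A\ \ E_c\,]=[\,\widetilde A\ \ 0\,]+E_c\begin{bmatrix}0\\I_s\end{bmatrix}^\top,$$

one weight update with $nnz(E_c)+s$ non-zero entries finishes the operation. The extra cost $O(s(k^2+s))$ is absorbed by $O((k+s)^3)$. Adding rows is the transposed operation, with $U$ and $V$ exchanged. ∎
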